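# Beyond Plug-in Rates: Model Margin Noise and Minimax Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of bipartite ranking when the regression function is $\beta$-Hölder on $[0,1]^d$, the inputs have a bounded density, and the low-noise condition of Clémençon and Robbiano (2011) holds with exponent $\alpha\in(0,1]$. The rate is
$$
n^{-\frac{1+\alpha+\theta}{2+\theta+d/\beta}},\qquad
\theta=\begin{cases}0,&\alpha\beta\le d,\\[2pt] \frac{(1-\alpha)(\alpha\beta-d)}{\beta-d},&\alpha\beta>d.\end{cases}
$$
Our bounds match up to constants, except for a logarithmic factor when $\alpha\beta=d$ and $\alpha<1$. They show that the known plug-in rate is optimal in every dimension when $\alpha\beta<d$ or $\alpha=1$, and polynomially suboptimal when $\alpha\beta>d$ and $\alpha<1$. The proof applies the *model margin* argument of Mohri and Zhong (2025) separately at each input, with an input-dependent noise constant that we control by a Sard-type inequality. A single procedure attains the upper bounds without knowing the parameters.

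## 1 Introduction

Bipartite ranking asks for a scoring function that places positive examples above negative ones, or equivalently maximizes the area under the ROC curve (AUC). Its nonparametric theory was modeled on that of classification. There, Audibert and Tsybakov (2007) obtained the rates
$$
n^{-\frac{\beta(1+\alpha)}{2\beta+d}}\qquad\text{and}\qquad n^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}}\tag{1}
$$
for smoothness $\beta$ and noise exponent $\alpha$. The first is the *plug-in rate*. It requires an input density bounded above and below on a regular support. The second is minimax when the density is only bounded above.

Clémençon and Robbiano (2011) and Robbiano (2013) carried these upper bounds over to ranking. They obtained a matching lower bound only in a special one-dimensional case. This left open whether the plug-in rate is optimal in general, and what the minimax rate is for bounded densities.

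Our starting point is the *Model Margin (MM) noise* condition of Mohri and Zhong (2025). It measures noise only where a given hypothesis disagrees with the Bayes rule, and it bounds the mass of that disagreement by a power of the excess error. In ranking, each input $x$ defines a classification problem: decide which other inputs belong above $x$. We apply the MM argument to each of these problems twice, once with exponent $\alpha$ and once with exponent $1$ and a constant that depends on $x$. Smoothness forces this second constant to be small for most $x$, because a smooth function has few near-critical values.

**Our contributions.**

- **Pairwise MM noise.** We define a hypothesis-dependent noise condition for ranking with two exponents (Section 4.1). It controls both variance and approximation error (Lemma 3).
- **A Sard-type inequality.** When $\alpha\beta>d$, we show that smoothness supplies the second exponent without any further noise assumption (Theorem 4 and Corollary 5).
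- **Minimax rates.** We prove upper and lower bounds in every dimension and for every smoothness level (Theorem 6).
- **Applications.** We give an adaptive procedure and compare the exponents with earlier ones (Section 6).

**Relation to prior work.** For bounded densities, we improve on the second rate in (1) for all parameter values. The plug-in rate turns out to be attainable with no assumption on the input distribution, which is false in classification. When $\alpha\beta>d$ and $\alpha<1$, we also improve on the plug-in rate itself, under a weaker density assumption than the one used to derive it.

## 2 Related work

**Low noise in classification.** Margin conditions, and the inequality between disagreement mass and excess error, originate with Mammen and Tsybakov (1999) and Tsybakov (2004). Mohri and Zhong (2025) observed that a hypothesis-dependent condition suffices and used it for $\mathcal H$-consistency bounds. They prove no results on ranking or minimax rates. Our estimator minimizes the empirical risk over a sup-norm net, as in Audibert and Tsybakov (2007).

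**Fast rates in ranking.** Clémençon, Lugosi, and Vayatis (2008) showed that the variance of the linear part of a $U$-statistic governs empirical ranking risk minimization. We use their decomposition. Agarwal (2014) proved surrogate regret bounds under the noise condition studied here. Cheshire and Clémençon (2026) consider smooth regression functions in an active sampling model.

**Critical values.** Yomdin (1983) made the theorem of Sard (1942) quantitative by bounding covering numbers of near-critical values. Whitney (1935) constructed a differentiable function with a large set of critical values. Our upper bound uses Yomdin's lemma for polynomials, and our lower bound uses a staircase in the style of Whitney.

**This work: from critical values to ranking rates.** We combine Yomdin's lemma with the noise condition to bound the probability of an arbitrary set of regression values. The resulting exponent is sharp, and it determines the minimax rate.

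## 3 Preliminaries

**Learning setup and notation.** Let $Z=(X,Y)$ take values in $[0,1]^d\times\{0,1\}$, and let $Z'=(X',Y')$ be an independent copy. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $\nu$ be the law of $\eta(X)$. We assume that $\nu$ has no atoms, as condition (2) below implies. The Lebesgue measure of $V\subseteq\mathbb R$ is $|V|$. The symbols $\lesssim$, $\asymp$ and $C$ refer to constants that depend only on the fixed parameters of the assumptions.

**Ranking loss.** For a scoring function $h$, let $\mathsf h(x,x')=\operatorname{sign}(h(x)-h(x'))\in\{-1,0,1\}$. The loss
$$
\ell(h,z,z')=\tfrac12\big(|y-y'|-(y-y')\,\mathsf h(x,x')\big)
$$
charges $1$ for misordering a positive and a negative example, and $\frac12$ for tying them. Its expectation is minimized by $\eta$. The *excess error* is
$$
\mathcal E(h)=\mathbb E[\ell(h,Z,Z')-\ell(\eta,Z,Z')].
$$
It equals the AUC regret multiplied by $2\,\mathbb P(Y=0)\,\mathbb P(Y=1)$.

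**Smoothness and noise.** Let $k$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. The noise condition of Clémençon and Robbiano (2011) is
$$
\mathbb P\big(|\eta(X)-u|\le t\big)\le Bt^\alpha\qquad\text{for all }u\in\mathbb R,\ t>0.\tag{2}
$$
Requiring this only for $u$ in the range of $\eta$ changes $B$ by at most a factor of $2$.

**Distribution classes.** We consider three nested classes.

- $\mathcal P_{\rm all}$ contains the distributions that satisfy (2) and whose regression function is the restriction of a member of $\Sigma(\beta,L)$.
- $\mathcal P_{\rm bd}$ also requires $X$ to have a density at most $M$.
- $\mathcal P_{\rm str}$, the *strong density* class, further requires the density to be at least $1/M$ on its support. The support must occupy at least a $1/M$ fraction of every ball of radius at most $1/M$ centered in it.

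The minimax risk is $R_n(\mathcal P)=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)$, where $\hat h$ is learned from $n$ independent examples.

**Tools.** We use three published results.

**(T1)** For $\delta\le1$, the class $\Sigma(\beta,L)$ has a $\delta$-net in the sup-norm on $[0,1]^d$ with log-cardinality $\lesssim\delta^{-d/\beta}$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

**(T2)** Let $W_n$ be the average of $g(Z_i,Z_j)$ over $i\ne j$, where $g$ is symmetric, $|g|\le4$, and $\mathbb E\,g(z,Z')=0$ for all $z$. Then $\mathbb P(|W_n|>Ct/n)\le Ce^{-t}$ for all $t>0$, with $C$ universal (Arcones and Giné 1993, Proposition 2.3).

**(T3)** Let $p$ be a polynomial of degree at most $k$ on $\mathbb R^d$. The values of $p$ at those points of a ball of radius $r$ where $\|\nabla p\|\le g$ can be covered by $C(d,k)$ intervals of length $gr$ (Yomdin 1983; Yomdin and Comte 2004, Chapter 1).

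## 4 Pairwise Model Margin Noise

### 4.1 Definition and comparison with the global noise condition

The *model margin* of $h$ on a pair is its conditional regret:
$$
\mu(h,x,x')=\tfrac12\big(|\eta(x)-\eta(x')|-(\eta(x)-\eta(x'))\,\mathsf h(x,x')\big).
$$
Thus $\mathcal E(h)=\mathbb E\,\mu(h,X,X')$. For each input $x$, define
$$
F_h(x,t)=\mathbb P\big(0<\mu(h,x,X')\le t\big),\qquad \rho_h(x)=\sup_{t>0}\frac{F_h(x,t)}{t}.
$$

**Definition 1 (Pairwise MM noise).** A hypothesis set $\mathcal H$ satisfies *pairwise MM noise* with exponents $\alpha\in(0,1]$ and $\kappa\in[0,1)$ if there is $A\ge1$ such that, for all $h\in\mathcal H$, all $x$ and all $t,u>0$,
$$
F_h(x,t)\le At^\alpha,\qquad \mathbb P(\rho_h(X)>u)\le Au^{-\kappa}.
$$
We write $\theta=(1-\alpha)\kappa$.

The first inequality is MM noise for the classification problem at $x$. (Our $\alpha$ is the tail exponent, which Mohri and Zhong write as $\alpha/(1-\alpha)$.) The second says that most of these problems satisfy MM noise with tail exponent $1$. It is vacuous for $\kappa=0$.

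A positive model margin is at least $|\eta(x)-\eta(x')|/2$. Therefore
$$
F_h(x,t)\le\mathbb P\big(|\eta(X')-\eta(x)|\le2t\big).\tag{3}
$$
In particular, (2) implies pairwise MM noise with $\kappa=0$ for all measurable $h$.

### 4.2 Key property

Let $D_h(x)=\mathbb P(\mu(h,x,X')>0)$ be the disagreement mass at $x$, and let $\Delta_h(x)=\mathbb E\,\mu(h,x,X')$. The next lemma is the disagreement inequality of Mohri and Zhong (2025), with a cruder constant.

**Lemma 2.** *If $F_h(x,t)\le at^p$ for all $t>0$, where $a,p>0$, then $D_h(x)^{1+1/p}\le2(2a)^{1/p}\Delta_h(x)$.*

*Proof.* Assume $D_h(x)>0$ and take $t=(D_h(x)/(2a))^{1/p}$. Then $\mu(h,x,X')>t$ with probability at least $D_h(x)/2$, so $\Delta_h(x)\ge tD_h(x)/2$. ∎

**Lemma 3 (Disagreement mass and approximation error).** *Under pairwise MM noise, the following hold for all $h\in\mathcal H$.*

1. *$\mathbb E[D_h(X)^2]\lesssim\mathcal E(h)^\gamma$, where $\gamma=\frac{2\alpha+\theta}{1+\alpha+\theta}\le1$.*
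2. *If $\|h-\eta\|_\infty\le\delta$, then $\mathcal E(h)\lesssim\delta^{1+\alpha+\theta}$.*

*Proof.* Fix $t>0$ and divide the inputs into three groups.

- If $D_h(x)\ge t^\alpha$, Lemma 2 with $p=\alpha$ gives $D_h(x)^2\lesssim\Delta_h(x)D_h(x)^{1-1/\alpha}\le t^{\alpha-1}\Delta_h(x)$.
- If $\rho_h(x)\le t^{\alpha-1}$, Lemma 2 with $p=1$ gives $D_h(x)^2\le4t^{\alpha-1}\Delta_h(x)$.
- The remaining inputs have probability at most $At^\theta$ and satisfy $D_h(x)^2\le t^{2\alpha}$.

Hence $\mathbb E[D_h(X)^2]\lesssim t^{\alpha-1}\mathcal E(h)+t^{2\alpha+\theta}$. The first claim follows with $t=\mathcal E(h)^{1/(1+\alpha+\theta)}$, or with $t\to0$ if $\mathcal E(h)=0$.

For the second claim, a positive margin requires $|\eta(x)-\eta(x')|\le2\delta$. Thus
$$
\Delta_h(x)\le2\delta F_h(x,2\delta)\le4A\delta^2\min\{\delta^{\alpha-1},\rho_h(x)\}.
$$
Integrating the tail of $\rho_h$ gives $\mathbb E\min\{T,\rho_h(X)\}\le AT^{1-\kappa}/(1-\kappa)$. Therefore $\mathcal E(h)\lesssim\delta^{2+(\alpha-1)(1-\kappa)}=\delta^{1+\alpha+\theta}$. ∎

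### 4.3 Smoothness implies a second exponent

For $\alpha<1$, condition (2) allows $\nu$ to be singular. Sufficient smoothness rules this out in a quantitative way.

**Theorem 4 (Sard-type inequality).** *Let $\alpha<1$ and $\alpha\beta>d$, and set $\kappa=\frac{\alpha\beta-d}{\beta-d}$. Every distribution in $\mathcal P_{\rm bd}$ satisfies, for all Borel sets $V$,*
$$
\nu(V)\lesssim|V|^{\frac{\kappa}{1+\kappa}}.
$$

*Proof.* The assumptions imply $\beta>1$. On a cube $Q$ of side $r$, the Taylor polynomial $p$ of $\eta$ of order $k$ at the center satisfies
$$
|\eta-p|\le C_1r^\beta,\qquad\|\nabla\eta-\nabla p\|\le C_1r^{\beta-1}.
$$
Let $C_2=\sqrt d\,\max\{4C_1,L\}$ and define
$$
N_j=\{x\in[0,1]^d:\|\nabla\eta(x)\|\le C_22^{-j(\beta-1)}\},\qquad G_j=N_{j-1}\setminus N_j.
$$
Then $N_0=[0,1]^d$. Fix $j\ge1$ and put $r=2^{-j}$. Partition $[0,1]^d$ into $r^{-d}$ cubes $Q$ of side $r$, and partition $\mathbb R$ into intervals $I$ of length $r^\beta$.

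**Small gradients give few values.** On $Q\cap N_{j-1}$ we have $\|\nabla p\|\lesssim r^{\beta-1}$. By (T3) and the Taylor bound, $\eta(Q\cap N_{j-1})$ meets at most $C$ intervals $I$. Each has $\nu(I)\le Br^{\alpha\beta}$, so
$$
\mathbb P(X\in N_{j-1})\lesssim r^{\alpha\beta-d}.\tag{4}
$$
Let $m_I$ count the cubes for which $\eta(Q\cap G_j)$ meets $I$. The same covering gives $\sum_Im_I\lesssim r^{-d}$.

**Large gradients spread the values.** Every point of $Q\cap G_j$ has a coordinate $i$ with $|\partial_i\eta|>4C_1r^{\beta-1}$. It therefore belongs to
$$
Q_i=\{x\in Q:|\partial_ip(x)|>3C_1r^{\beta-1}\}.
$$
Since $\partial_ip$ has degree at most $k-1$, a line parallel to the $i$-th axis meets $Q_i$ in at most $2k$ intervals. On each of them, $|\partial_i\eta|\ge2C_1r^{\beta-1}$. So $\eta$ is monotone there, and the preimage of a Borel set $V'$ has length $\lesssim r^{1-\beta}|V'|$. Fubini's theorem and the density bound give
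$$
\mathbb P\big(X\in Q\cap G_j,\ \eta(X)\in V'\big)\lesssim r^{d-\beta}|V'|.\tag{5}
$$

**Combining the two bounds.** By (2) and (5),
$$
\begin{aligned}
\mathbb P\big(X\in G_j,\ \eta(X)\in V\cap I\big)
&\lesssim\min\big\{r^{\alpha\beta},\ m_Ir^{d-\beta}|V\cap I|\big\}\\
&\le\big(r^{\alpha\beta+d-\beta}\,m_I\,|V\cap I|\big)^{1/2}.
\end{aligned}
$$
Summing over $I$ with the Cauchy–Schwarz inequality yields
$$
\mathbb P\big(X\in G_j,\ \eta(X)\in V\big)\lesssim r^{-(1-\alpha)\beta/2}|V|^{1/2}.
$$
For any $J\ge0$, sum this geometric series over $j\le J$ and bound $\mathbb P(X\in N_J)$ by (4):
$$
\nu(V)\lesssim2^{J(1-\alpha)\beta/2}|V|^{1/2}+2^{-J(\alpha\beta-d)}.
$$
If $0<|V|\le1$, choose $2^{-J}\asymp|V|^{1/(\alpha\beta+\beta-2d)}$. Both terms then have exponent $\frac{\alpha\beta-d}{\alpha\beta+\beta-2d}=\frac\kappa{1+\kappa}$. If $|V|=0$, let $J\to\infty$. The case $|V|>1$ is trivial. ∎

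**Corollary 5.** *Under the assumptions of Theorem 4, the set of all measurable scoring functions satisfies pairwise MM noise with exponents $\alpha$ and $\kappa=\frac{\alpha\beta-d}{\beta-d}$.*

*Proof.* The first inequality of Definition 1 follows from (3). For the second, let $U$ be the union of all bounded open intervals $I$ with $\nu(I)>u|I|/4$. By (3) and the absence of atoms, $\rho_h(x)>u$ implies $\eta(x)\in U$.

Cover a compact subset of $U$ by a minimal finite family of these intervals. No point lies in more than two of them, so their union $V$ satisfies
$$
|V|\le\frac4u\sum_I\nu(I)\le\frac{8\nu(V)}u.
$$
Theorem 4 gives $\nu(V)\lesssim(\nu(V)/u)^{\kappa/(1+\kappa)}$, that is, $\nu(V)\lesssim u^{-\kappa}$. By inner regularity, $\nu(U)\lesssim u^{-\kappa}$. ∎

## 5 Minimax Bounds for Bipartite Ranking

Define
$$
\varepsilon_n(\theta)=n^{-\frac{1+\alpha+\theta}{2+\theta+d/\beta}},\qquad
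\theta^*=\begin{cases}0,&\alpha\beta\le d,\\[2pt] \frac{(1-\alpha)(\alpha\beta-d)}{\beta-d},&\alpha\beta>d.\end{cases}
$$
The plug-in rate is $\varepsilon_n(0)$. For $\theta>0$, the rate $\varepsilon_n(\theta)$ is polynomially smaller.

**Theorem 6.** *Let $\alpha\in(0,1]$, $\beta>0$ and $d\ge1$. Suppose $L,B,M$ exceed a constant depending only on $\alpha,\beta,d$. For all sufficiently large $n$:*

1. *$R_n(\mathcal P_{\rm all})\asymp\varepsilon_n(0)$.*
2. *$R_n(\mathcal P_{\rm bd})\asymp\varepsilon_n(\theta^*)$ if $\alpha\beta\ne d$ or $\alpha=1$. In the remaining case,*
$$
\varepsilon_n(0)(\log n)^{-d}\lesssim R_n(\mathcal P_{\rm bd})\lesssim\varepsilon_n(0).
$$
3. *$R_n(\mathcal P_{\rm str})\asymp\varepsilon_n(0)$ if $\alpha\beta<d$ or $\alpha=1$. In all cases, $R_n(\mathcal P_{\rm str})\lesssim\varepsilon_n(\theta^*)$.*

*The upper bounds hold for all $L,B,M$.*

### 5.1 Upper bounds

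**Theorem 7.** *Let $\mathcal H$ be finite and satisfy pairwise MM noise. Let $\hat h$ minimize $\sum_{i\ne j}\ell(h,Z_i,Z_j)$ over $\mathcal H$, with $n\ge2$. Then*
$$
\mathbb E\,\mathcal E(\hat h)\lesssim\min_{h\in\mathcal H}\mathcal E(h)+\Big(\frac{1+\log|\mathcal H|}{n}\Big)^{\frac{1+\alpha+\theta}{2+\theta}}.
$$

*Proof.* The kernel $q_h(z,z')=\ell(h,z,z')-\ell(\eta,z,z')$ is symmetric, is bounded by $1$ in absolute value, and has mean $\mathcal E(h)$. It vanishes when $\eta(x)\ne\eta(x')$ and $\mu(h,x,x')=0$. Since $\nu$ has no atoms, $\bar q_h(z)=\mathbb E\,q_h(z,Z')$ satisfies $|\bar q_h(z)|\le D_h(x)$.

Let $\widehat{\mathcal E}(h)$ be the average of $q_h(Z_i,Z_j)$ over $i\ne j$, which $\hat h$ minimizes. Hoeffding's decomposition reads
$$
\widehat{\mathcal E}(h)-\mathcal E(h)=\frac2n\sum_{i=1}^n\big(\bar q_h(Z_i)-\mathcal E(h)\big)+W_n(h),
$$
with $W_n(h)$ as in (T2). By Lemma 3, each summand has variance $\lesssim\mathcal E(h)^\gamma$.

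Put $v=(t+\log|\mathcal H|)/n$. Bernstein's inequality, (T2) and a union bound show that, with probability at least $1-Ce^{-t}$, all $h\in\mathcal H$ satisfy
$$
|\widehat{\mathcal E}(h)-\mathcal E(h)|\le C\sqrt{\mathcal E(h)^\gamma v}+Cv.
$$
For $v\le1$, Young's inequality bounds the right side by $\frac12\mathcal E(h)+Cv^{1/(2-\gamma)}$. Consequently,
$$
\mathcal E(\hat h)\le3\min_{h\in\mathcal H}\mathcal E(h)+Cv^{1/(2-\gamma)}.
$$
This also holds for $v>1$, since $\mathcal E\le1$. Integrate over $t$ and use $\frac1{2-\gamma}=\frac{1+\alpha+\theta}{2+\theta}$. ∎

*Proof of the upper bounds in Theorem 6.* By (3) and Corollary 5, pairwise MM noise holds with $\theta=0$ on $\mathcal P_{\rm all}$ and with $\theta=\theta^*$ on $\mathcal P_{\rm bd}$. Let $\delta=n^{-1/(2+\theta+d/\beta)}$, and let $\mathcal H$ be the net in (T1). Lemma 3 gives $\min_{h\in\mathcal H}\mathcal E(h)\lesssim\delta^{1+\alpha+\theta}$. Moreover, $(1+\log|\mathcal H|)/n\lesssim\delta^{2+\theta}$. Theorem 7 now gives $\mathbb E\,\mathcal E(\hat h)\lesssim\delta^{1+\alpha+\theta}=\varepsilon_n(\theta)$. ∎

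### 5.2 Lower bounds

In this subsection, constants depend only on $\alpha,\beta,d$. Let $s$ be small, with $1/(2s)$ an integer, and put $\delta=s^\beta$. We use the following elementary fact.

**(S)** If $g\lesssim1$ and all derivatives of a function of each order $i\in\{0,\dots,k+1\}$ are $O(g^{\beta-i})$, then the function belongs to $\Sigma(\beta,C)$.

Indeed, an increment of a $k$-th derivative over a distance $t$ is $\lesssim\min\{g^{\beta-k},g^{\beta-k-1}t\}\le t^{\beta-k}$.

We first reduce the lower bound to the construction of one function and one measure. The learner will have to rank a perturbed copy of this construction against an unperturbed copy.

**Lemma 8.** *Let $f\in\Sigma(\beta,C)$. Let $m$ be a measure of total mass $W$ with constant density on a finite union $S\subseteq[0,C]^d$ of closed boxes. Suppose that:*

- *(a) $m(f\in I)\lesssim|I|^\alpha$ for every interval $I$;*
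- *(b) $m(\{x':|f(x')-f(x)|\le\delta\})\ge\delta^\alpha$ for every $x\in S$;*
- *(c) $m(Q)\lesssim Ws^d$ for every cube $Q$ of the grid $s\mathbb Z^d$.*

*If $nWs^d\delta^2\lesssim1$, then $R_n(\mathcal P_{\rm all})\gtrsim W\delta^{1+\alpha}$.*

*The same bound holds for $\mathcal P_{\rm bd}$ if the density of $m$ is $\lesssim1$. It holds for $\mathcal P_{\rm str}$ if the density is $\asymp1$, the set $S$ is a union of cubes of the grid $2s\mathbb Z^d$, and $S$ has volume $\gtrsim r^d$ in every ball of radius $r\le1$ centered in $S$.*

*Proof.* **The distributions.** Color the cubes of the grid $s\mathbb Z^d$ by the parities of their indices. Let $T$ be the union of the cubes of the heaviest color, so that $m(T)\ge2^{-d}W$. For each such cube $Q$ with $m(Q)>0$, let $\varphi_Q$ be a rescaled copy of a fixed smooth bump that equals $1$ on $Q$ and vanishes outside the concentric cube of side $3s/2$. These bumps have disjoint supports. By (S), for all signs $\sigma_Q\in\{-1,1\}$,
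$$
f_\sigma=f+2\delta\sum_Q\sigma_Q\varphi_Q\in\Sigma(\beta,C).
$$

By (a) and the boundedness of $f$, we have $W\lesssim1$. Fix a constant $c_1>0$ with $c_1W\le1/4$. Take three translates of $[0,C]^d$ at mutual distance at least $1$. In local coordinates, equip them as follows:

- the first carries the measure $c_1m|_T$ and the function $f_\sigma$;
- the second carries $c_1m$ and the function $f$;
- the third carries the remaining probability, spread uniformly, and the function $x\mapsto x_1$.

Glue the functions with fixed smooth cutoffs to obtain $\tilde f_\sigma\in\Sigma(\beta,C)$. Set $\eta_\sigma=\frac12+c_2\tilde f_\sigma$, where the constant $c_2>0$ is small enough that $\eta_\sigma\in[\frac14,\frac34]$. Rescaling into the unit cube changes only constants.

**Membership in the classes.** On the support of the first copy, $f_\sigma=f\pm2\delta$. Applying (a) to two shifted intervals therefore gives (2) on that copy. On the other two copies, (2) is immediate. The density bounds carry over from $m$.

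For $\mathcal P_{\rm str}$, it remains to check the support of the first copy. For radii $r\le4\sqrt d\,s$, the $s$-cube containing the center of the ball supplies volume $\gtrsim r^d$. For larger $r$, every $2s$-cube of $S$ that meets the ball of radius $r/2$ lies inside the ball of radius $r$. A $2^{-d}$ fraction of each such cube belongs to $T$, which again gives volume $\gtrsim r^d$.

**The risk.** Take $x\in Q\cap S$ in the first copy. Let $S_x$ be the set of $x'\in S$ in the second copy with $|f(x')-f(x)|\le\delta$. For these pairs, $\sigma_Q(\eta_\sigma(x)-\eta_\sigma(x'))\ge c_2\delta$. The excess error under $\sigma$ is thus at least $\sum_Qe_Q(h,\sigma_Q)$, where
$$
e_Q(h,\pm1)=\frac{c_1^2c_2\delta}{2}\int_Q\int_{S_x}\big(1\mp\mathsf h(x,x')\big)\,dm(x')\,dm(x)\ge0.
$$
By (b), $e_Q(h,1)+e_Q(h,-1)\gtrsim\delta^{1+\alpha}m(Q)$ for every $h$.

We finish with Assouad's argument. Let $P,P'$ be the laws of the sample for two sign vectors that differ only at $Q$. By (c), $\mathrm{KL}(P\|P')\lesssim n\,m(Q)\delta^2\lesssim1$. Hence
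$$
\int\min\{dP,dP'\}\ge\tfrac12e^{-\mathrm{KL}(P\|P')}\gtrsim1
$$
(Tsybakov 2009, Lemma 2.6). For any learner, the average of $\mathbb E_\sigma e_Q(\hat h,\sigma_Q)$ over uniform signs is therefore $\gtrsim\delta^{1+\alpha}m(Q)$. Summing over $Q$ proves the claim. ∎

*Proof of the lower bounds in Theorem 6.* If $\alpha=1$, take Lebesgue measure on $S=[0,1]^d$ and a smooth $f$ equal to $x_1$ on $S$. Lemma 8 applies to $\mathcal P_{\rm str}$ with $W=1$ and $\delta\asymp n^{-1/(2+d/\beta)}$, and gives $\varepsilon_n(0)$.

Now let $\alpha<1$. Put $b=2^{1/\alpha}>2$ and $q=d/(\alpha\beta)$. We build a Cantor-like array of cells of side $w$, across each of which $f$ rises by $\tau$. Table 1 specifies $w$ and $\tau$. Its last two columns are verified below. In every row, $s\le\tau^{1/\beta}\le w\le1$ when $s$ is small.

| Row | Regime | Class | $w$ | $\tau$ | Order of $W$ | Order of density |
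|---|---|---|---|---|---|---|
| 1 | $\alpha\beta<d$ | $\mathcal P_{\rm str}$ | $2s\lceil s^{1/q-1}\rceil$ | $\delta$ | $1$ | $1$ |
| 2 | $\alpha\beta=d$ | $\mathcal P_{\rm bd}$ | $s\log(1/s)$ | $\delta$ | $\log^{-d}(1/s)$ | $\log^{-d}(1/s)$ |
| 3 | $\alpha\beta>d$ | $\mathcal P_{\rm bd}$ | $\delta^{(1-\alpha)/(\beta-d)}$ | $w^\beta$ | $\delta^{\theta^*}$ | $1$ |
| 4 | $\alpha\beta\ge d$ | $\mathcal P_{\rm all}$ | $1$ | $1$ | $1$ | $\delta^{\alpha-1}$ |

*Table 1: Parameters of the construction.*

**The cells.** Choose $J$ with $\frac12<2^Jw\le1$, and define the gap lengths
$$
g_j=2s\big\lceil\tau^{1/\beta}2^{jq}/s\big\rceil\asymp\tau^{1/\beta}2^{jq}.
$$
They satisfy $g_j^\beta\ge\tau b^{jd}$. Let $K_0=[0,w]$. Form $K_{j+1}$ by placing a second copy of $K_j$ to the right of $K_j$, after a gap of length $g_j$. For $j\le J$,
$$
\operatorname{diam}K_j=2^j\Big(w+\sum_{i<j}2^{-i-1}g_i\Big)\asymp2^jw.\tag{6}
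$$
To see this, we bound the sum in each row:

- In row 1, $q>1$ and the sum is $\lesssim s2^{J(q-1)}\le sw^{1-q}\asymp w$.
- In row 2, $q=1$ and the sum is $\lesssim sJ\lesssim w$.
- In row 3, $q<1$ and the sum is bounded by a convergent geometric series of order $w$.
- In row 4, the sum is empty.

Thus $K_J^d\subseteq[0,C]^d$ consists of $2^{Jd}\asymp w^{-d}$ cubes of side $w$. These are the cells.

**The function.** Each interval of $K_J$ has an address $a\in\{0,1\}^J$, where $a_j$ records whether it lies in the left or right copy of $K_j$ within its copy of $K_{j+1}$. On this interval, written $[z_a,z_a+w]$, set
$$
\psi(y)=\tau\sum_{j<J}a_jb^{jd},\qquad\omega(y)=\tau\,\frac{y-z_a}{w}.
$$
Extend $\psi$ across each gap by a rescaled copy of a fixed smooth step that is constant near both ends. Extend it by constants on the two outer rays. Extend $\omega$ by multiplying each affine piece by a smooth cutoff that falls from $1$ to $0$ within distance $g_0/2$ of its interval. Define
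$$
f(x)=\omega(x_1)+\sum_{i=1}^db^{i-1}\psi(x_i).
$$

We check that $f\in\Sigma(\beta,C)$. Since $g_0\lesssim w$ and $\tau\le g_0^\beta$, we have $|\omega^{(i)}|\lesssim g_0^{\beta-i}$, and (S) applies to $\omega$.

Across a gap of level $j$, the function $\psi$ changes by at most $\tau b^{jd}\le g_j^\beta$. So $|\psi^{(i)}|\lesssim g_j^{\beta-i}$ there for $1\le i\le k+1$, and $\psi^{(k)}$ is $(\beta-k)$-Hölder on each closed gap with a uniform constant. If $k\ge1$, this derivative vanishes outside the open gaps, so it is globally Hölder.

If $k=0$, we must also compare points of $K_J$. Two such points whose highest differing digit is $j$ are at distance at least $g_j$, and their values differ by $\lesssim\tau b^{jd}\le g_j^\beta$. Together with the bound on gaps, this gives the global Hölder bound. Finally, $\psi$ and its first $k$ derivatives are bounded because $g_j\lesssim1$ for $j<J$.

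**The measure.** Let $N=\lfloor(\tau/\delta)^\alpha\rfloor$, so that $1\le N\le\tau/\delta$. In a cell whose first coordinate ranges over $[z,z+w]$, keep the slabs
$$
\frac iN\le\frac{x_1-z}{w}\le\frac iN+\frac\delta\tau,\qquad i=0,\dots,N-1.
$$
Their interiors are disjoint. Let $S$ be the union of all slabs, and let $m$ spread mass $\delta^\alpha$ uniformly on each. The total mass is $W\asymp\tau^\alpha w^{-d}$ and the density is $\delta^{\alpha-1}\tau w^{-d}$. Substitution gives the last two columns of Table 1. Condition (b) holds because $f$ varies by exactly $\delta$ on a slab.

**Condition (a).** Let $I$ have length $t$. Within one cell, the image of $m$ under $f$ consists of $N$ uniform pieces of length $\delta$ and mass $\delta^\alpha$, with spacing $\tau/N$. If $t\le\tau$, the cell contributes
$$
\lesssim\Big(1+\frac{tN}\tau\Big)\,\delta^\alpha\min\{1,t/\delta\}\le t^\alpha+t\tau^{\alpha-1}\le2t^\alpha.
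$$
It never contributes more than its mass, which is at most $\tau^\alpha$. Each cell thus contributes $\lesssim\min\{t,\tau\}^\alpha$.

The range of $f$ on a cell is $[v,v+\tau]$, where $v=\tau\sum_{e<Jd}\xi_eb^e$ and the binary strings $\xi$ are in bijection with the cells. Two such values with highest differing digit $e$ differ by at least $\tau b^e\frac{b-2}{b-1}$. The cells whose ranges meet $I$ therefore share all but their lowest $\log_b(1+t/\tau)+O(1)$ digits. There are $\lesssim(1+t/\tau)^\alpha$ such cells. Multiplying the two bounds proves (a).

**Condition (c).** In rows 1 and 2, the density is of order $W$, so (c) is immediate. In rows 3 and 4, $N\asymp(w/s)^{\alpha\beta}\ge w/s$. A cube of side $s$ meets at most $2^d$ cells, and $\lesssim1+sN/w\lesssim sN/w$ slabs in each. It receives mass at most $\delta^\alpha(s/w)^{d-1}$ from each slab. Its mass is therefore $\lesssim N\delta^\alpha(s/w)^d\asymp Ws^d$.

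**Regularity in row 1.** Here $S=K_J^d$, and $w$ and all gaps are multiples of $2s$. For each $j\le J$, every point of $S$ lies in a translate of $K_j^d$ contained in $S$. This translate has volume $(2^jw)^d$ and, by (6), diameter $\lesssim2^jw$. This gives the required volume bound for $w\lesssim r\le1$. For smaller radii, the cell containing the point suffices.

**Choice of scale.** In row 3, take $\delta\asymp n^{-1/(2+\theta^*+d/\beta)}$. Then $nWs^d\delta^2\asymp1$, and Lemma 8 gives the lower bound $\delta^{1+\alpha+\theta^*}\asymp\varepsilon_n(\theta^*)$.

In the other rows, take $\delta\asymp n^{-1/(2+d/\beta)}$. Lemma 8 gives $\varepsilon_n(0)$ in rows 1 and 4, and $\varepsilon_n(0)(\log n)^{-d}$ in row 2. The remaining claims follow from $\mathcal P_{\rm str}\subseteq\mathcal P_{\rm bd}\subseteq\mathcal P_{\rm all}$. ∎

Row 3 also shows that the exponent in Theorem 4 cannot be increased. The values of $\eta_\sigma$ on the support of the second copy form a set of length $\lesssim\delta^{(1-\alpha)(1+\kappa)}$ and probability $\gtrsim\delta^{(1-\alpha)\kappa}$.

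## 6 Applications

**Adaptation.** On our classes, pairwise MM noise holds for all scoring functions. It therefore also applies to candidates learned from an independent sample.

**Corollary 9.** *One procedure, which uses none of $\alpha,\beta,L,B,M$, attains all upper bounds in Theorem 6.*

*Proof.* Consider all triples with $\beta'\in\{1/n,2/n,\dots,n\}$, $L'\in\{1,\dots,n\}$ and $\delta'\in\{2^{-1},\dots,2^{-n}\}$. For each, use half of the sample to minimize the empirical ranking loss over a smallest $\delta'$-net of $\Sigma(\beta',L')$. Use the other half to select among the $n^4$ candidates in the same way.

Let $\theta$ be $0$ or $\theta^*$, according to the class. By Theorem 7, selection costs a constant factor and an additive term of order
$$
(\log n/n)^{(1+\alpha+\theta)/(2+\theta)}=o(\varepsilon_n(\theta)).
$$

For large $n$, some triple has $k<\beta'\le\beta\le\beta'+1/n$, $L'=\lceil2L\rceil$ and $\delta'\asymp n^{-1/(2+\theta+d/\beta)}$. Then $\eta\in\Sigma(\beta',L')$. It remains to bound the size of this triple's net.

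Convolve a member of $\Sigma(\beta',L')$ with a fixed compactly supported mollifier at scale $r=2^{-n}$. This moves it by $O(r^{\min\{\beta',1\}})=o(\delta')$ in sup-norm. The increments of its $k$-th derivatives over a distance $t$ become
$$
\lesssim\min\{t^{\beta'-k},\,r^{\beta'-k-1}t\}\le r^{\beta'-\beta}t^{\beta-k}\le2t^{\beta-k}.
$$
The mollified function thus lies in $\Sigma(\beta,C)$. By (T1), the net has log-cardinality $\lesssim(\delta')^{-d/\beta}$. The argument of Section 5.1 then bounds this candidate's expected excess error by $C\varepsilon_n(\theta)$. ∎

**Examples.** Table 2 compares the exponents, where larger means faster.

| $\alpha$ | $\beta$ | Earlier bound, bounded density | Plug-in bound, strong density | Minimax, bounded density |
|---|---|---|---|---|
| $1$ | $2$ | $1/2$ | $2/3$ | $2/3$ |
| $1/2$ | $2$ | $3/7$ | $1/2$ | $1/2$ |
| $1/2$ | $6$ | $9/17$ | $9/14$ | $39/59$ |
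| $1/2$ | $\to\infty$ | $3/5$ | $3/4$ | $7/9$ |

*Table 2: Exponents of $1/n$ in dimension $d=2$.*

## 7 Conclusion

Applying the model margin argument at each input, together with a sharp Sard-type inequality, gives the minimax exponent of low-noise bipartite ranking with bounded densities for all $\alpha\in(0,1]$, $\beta$ and $d$. Two statistical questions remain for $\alpha<1$: the logarithmic factor when $\alpha\beta=d$, and the exact strong-density rate when $\alpha\beta\ge d$. Our estimator also searches an exponentially large net, and we do not know whether the faster rate can be attained in polynomial time.
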